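# Bounded-Degree Causal Additive Models Can Require Superlinearly Many Samples Despite a Constant Likelihood Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the likelihood gap between correct and incorrect variable orderings must be to recover the graph of a Gaussian causal additive model on $p$ variables. We assume a known directed super-structure of bounded degree and basis coefficients with decay exponent $\eta>1$. We construct models whose gap and edge strengths are bounded below by constants, yet every estimator with $n\le p^{1+1/(4\eta+1)}$ samples makes order $p$ edge errors, with probability at least one half, on one of them. These models use a linear term and a sine basis. With a bounded basis, the gap and edge strengths become inverse polylogarithmic. The construction rests on a Gaussian distribution whose sparse factorizations form an error-correcting code. For bounded, well-conditioned bases, under a weak dependence condition that covers graphs of bounded depth, we prove a matching upper bound. In that setting the minimax gap is $p\,n^{-(4\eta+1)/(4\eta+2)}$ up to logarithmic factors, whereas existing guarantees require $p\sqrt{\log p/n}$.

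## 1 Introduction

Nonlinearity can make causal directions identifiable from observational data. In a causal additive model (CAM), each variable is a sum of nonlinear functions of its parents plus Gaussian noise, and the joint distribution determines the directed acyclic graph (DAG) (Peters et al., 2014).

Likelihood-based guarantees quantify identifiability through a gap. Let $p\xi_p$ be the smallest loss in population score caused by an incorrect ordering. Bühlmann et al. (2014) recover an ordering when $\xi_p\gg\sqrt{\log p/n}$. Zhang et al. (2025) give a convex mixed-integer program for the $\ell_0$-penalized likelihood. They prove exact graph recovery, also under early stopping, from assumptions that include the same condition on $\xi_p$, and they mention $n\gtrsim p(\log p)^2$ as a sufficient scaling.

The gap $p\xi_p$ is bounded whenever the graph has an edge (Proposition 1), so this condition in fact demands $n\gg p^2\log p$. Bühlmann et al. (2014, Remark 2) already noted that normalizing by $p$ can be restrictive. One might hope that the dimension factor is an artifact, and that a constant gap allows recovery of a bounded-degree graph from $O(\log p)$ samples.

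Results under other assumptions encourage this hope. Logarithmic dependence on $p$ is optimal for linear models with equal variances (Gao et al., 2022) and for strongly faithful poly-forests, including nonparametric ones (Gao et al., 2025). It is attainable in nonlinear models under local Fisher information margins (Kang et al., 2026). Counting arguments give only logarithmic lower bounds at bounded in-degree (Ghoshal and Honorio, 2017). For directed trees, Jakobsen et al. (2022) bound the likelihood gap by local quantities.

We show that the dimension factor is necessary. Our starting point is the following cancellation.

**Example 1.** Let $z,e_1,e_2$ be independent standard Gaussians and let $t>0$. Put $y=t^2z+e_1$ and $s=tz+ty+e_2$. The terms in $zy$ cancel in the log density, so the same distribution is a Markov chain $y\to s\to z$. If the permitted edges are $z\to y$, $z\to s$, $y\to s$ and $s\to z$, exactly two orderings fit. The choice between them is one bit.

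We couple many such bits so that changing one forces a constant fraction to change. Nonlinearities too weak to detect on any one edge then add up to a large gap.

### 1.1 Our contributions

Write
$$\rho_n=n^{-(4\eta+1)/(4\eta+2)}.$$

First, we construct a Gaussian distribution whose minimal factorizations within a bounded-degree super-structure are indexed by a low-density parity-check code (Lemma 2).

Second, we show that no estimator can recover the graph uniformly under $\xi_p\ge c\rho_n$ (Theorem 3). The exponent of $n$ comes from nonparametric signal detection (Ingster and Suslina, 2003). The new feature is that the total gap must exceed this detection threshold by a factor of $p$. To our knowledge, no lower bound polynomial in $p$ was known for bounded-degree CAMs with a constant gap.

Third, for bounded bases and under weak dependence, we attain this threshold up to logarithms with a bias-corrected score (Theorem 5). The main step is a comparison of Kullback–Leibler and Hellinger distances that loses no power of $p$. The same analysis weakens the separation and edge-strength conditions for a coefficient-constrained form of the estimator of Zhang et al.

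Section 2 gives the setup, Section 3 the construction and Section 4 the main results. Longer proofs are in the appendices.

### 1.2 Notation

We identify graphs with their directed edge sets, and $\mathrm{SHD}$ is the size of the symmetric difference. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. The vector $X_{-B}$ omits the coordinates in $B$. Positive constants $c,C$ may change between lines and depend only on $\eta$ and the constant $K$ below.

## 2 Problem setup

### 2.1 Model

We observe $n$ independent copies of $X\in\mathbb R^p$, generated on a DAG $\mathcal G^\star$ by
$$X_j=\sum_{k\in\mathrm{pa}(j)}f^\star_{kj}(X_k)+\epsilon_j,\qquad f^\star_{kj}=\sum_{r\ge1}\beta^\star_{rkj}b_{rkj}.$$
The errors $\epsilon_j\sim N(0,\sigma_j^2)$ are independent. Each edge function is nonlinear and three times differentiable. The basis is known, as is a directed *super-structure* $E^\circ\supseteq\mathcal G^\star$. Let
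$$S_j^\circ=\{k:(k,j)\in E^\circ\},\qquad \beta_{\min}^2=\min_{(k,j)\in\mathcal G^\star}\sum_r(\beta^\star_{rkj})^2 .$$

Let $P$ be the law of $X$. A *candidate* $Q$ is a Gaussian additive model on a DAG contained in $E^\circ$, with regression functions $g_j$ and variances $v_j$. It satisfies
$$2\,\mathrm{KL}(P\|Q)=\sum_j\Big\{\log\frac{v_j}{\sigma_j^2}+\frac{\mathbb E(X_j-g_j)^2}{v_j}-1\Big\}.\tag{1}$$

Let $\nu_j(S)$ be the infimum of $\mathbb E(X_j-g)^2$ over $g$ in the linear span of $\{b_{rkj}(X_k):k\in S,\ r\ge1\}$. For an ordering $\pi$, let $\mathcal G_\pi$ consist of the edges of $E^\circ$ that point forward in $\pi$. The ordering is *correct* if $\mathcal G_\pi\supseteq\mathcal G^\star$. The separation is
$$\xi_p=\min_{\pi\text{ incorrect}}\ \frac1p\sum_j\log\frac{\nu_j(\mathrm{pa}_{\mathcal G_\pi}(j))}{\sigma_j^2}.$$
By (1), $p\xi_p$ is the infimum of $2\,\mathrm{KL}(P\|Q)$ over candidates with an incorrect ordering and regression functions in these spans.

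### 2.2 Assumptions

Fix $\eta>1$ and $K\ge2$.

**Assumption 1** (sparse super-structure). $|S_j^\circ|\le K$ for all $j$.

**Assumption 2** (function class). $|b_{rkj}|\le1$, $\ \mathbb E\,b_{rkj}(X_k)=0$, and $\sum_r|\beta^\star_{rkj}|r^\eta\le K$.

**Assumption 3** (conditioning). For all $j$, $\sigma_j^2\le K$ and $\nu_j(S_j^\circ)\ge1/K$. For finitely supported coefficients $a$,
$$\mathbb E\Big(\sum_{k\ne j}\sum_ra_{rk}b_{rkj}(X_k)\Big)^2\ge\frac{\|a\|_2^2}{K},\qquad \mathbb E\Big(\sum_ra_rb_{rkj}(X_k)\Big)^2\le K\|a\|_2^2\quad\text{for each }k.$$

These correspond to Assumptions 1 and 3–5 of Zhang et al., with no further cap on the number of edges. We replace exact orthogonality of the basis by eigenvalue bounds, which is how orthogonality enters their proofs. A minimax problem needs one basis for many distributions, and exact orthogonality would itself reveal information about $P$.

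**Assumption 4** (weak dependence). The undirected version of $E^\circ$ has maximum degree at most $K$. With $B_j$ the ball of radius $K$ around $j$ in this graph, every square-integrable $F(X)$ satisfies
$$\operatorname{Var}F\le K\sum_j\mathbb E\operatorname{Var}(F\mid X_{-B_j}).$$

Zhang et al. do not make this assumption. We need it for the upper bound, and our hard instances satisfy it. The variance inequality holds whenever directed paths in $\mathcal G^\star$ have length at most $K$. Indeed, $X_{-B_j}$ is then a function of $\epsilon_{-j}$, so the inequality follows from the Efron–Stein bound $\operatorname{Var}F\le\sum_j\mathbb E\operatorname{Var}(F\mid\epsilon_{-j})$.

**Proposition 1.** *Under Assumptions 1–3, if $\mathcal G^\star$ has an edge, then $p\xi_p\le\log(K^5+K^2)$.*

*Proof.* In a correct ordering, move a node $j$ that has a parent to the front. The new ordering is incorrect, and no other node loses a predecessor. Hence $p\xi_p\le\log(\mathbb EX_j^2/\sigma_j^2)$. Finally, $\mathbb EX_j^2\le K^4+K$ and $\sigma_j^2\ge\nu_j(S_j^\circ)\ge1/K$. ∎

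## 3 A Gaussian distribution whose factorizations form a code

Cancellations are known to produce several minimal factorizations of one distribution (Raskutti and Uhler, 2018). Encoding constraints through acyclicity is familiar from hardness reductions (Papadimitriou, 1979; Chickering et al., 2004). We combine these ideas to obtain exponentially many factorizations that are far apart.

**The code.** Gallager (1963, Chapter 2) proves that there is $\delta>0$ with the following property. For every large multiple $N$ of 6, there are $N/2$ parity checks on $N$ bits, with six bits per check and three checks per bit, whose solution set $\mathcal C\subseteq\{0,1\}^N$ has minimum Hamming distance at least $\delta N$. Note that $|\mathcal C|\ge2^{N/2}$.

A *clause* is a check together with one of the 32 patterns it forbids. Each bit lies in 96 clauses. Color the clauses with boundedly many integers so that clauses sharing a bit have different colors.

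**Blocks.** Each bit has a block of nodes $z,y_1,\dots,y_{192},s$. The pair $(y_{2l-1},y_{2l})$ is assigned to its $l$-th clause in increasing color order. We call $y_{2l-1}$ an *entry* and $y_{2l}$ an *exit*.

For $t>0$ put $\kappa_i=t^4/(1+(i-1)t^4)$. Set $\theta_i=-\kappa_i$ if $y_i$ is an exit whose clause has forbidden value 0 at this bit. Set $\theta_i=0$ otherwise. With independent standard Gaussians $e_i$, define
$$U_z=e_0,\qquad W_i:=U_{y_i}-\theta_iU_{y_{i-1}}=t^2U_z+e_i,\qquad U_s=tU_z+t\sum_{i=1}^{192}W_i+e_{193}.\tag{2}$$
Different blocks are independent.

The *regression graph* of an ordering has an edge $u\to v$ when $u$ has a nonzero coefficient in the linear regression of $v$ on its predecessors. Let $F_0$ and $F_1$ be the regression graphs of a block under the orderings $(z,y_1,\dots,y_{192},s)$ and $(y_1,\dots,y_{192},s,z)$. Let $F^\circ$ contain every forward edge of the first ordering, together with $s\to z$.

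**Wiring.** Arrange the six bits of each clause in a cycle. For an entry $a$, let $a^-$ be the exit of the same clause in the preceding block of that cycle. Define
$$X_a=U_a+tU_{a^-}\ \text{ for entries},\qquad X_v=U_v\ \text{ otherwise},$$
and let $P_0$ be the law of $X$.

The *lift* of a set of within-block edges adds, for each entry $a$, the edge $a^-\to a$ and an edge $a^-\to v$ for every $a\to v$ in the set. Let $E^\circ$ be the lift of the union of the graphs $F^\circ$. It has bounded degree. For $\omega\in\{0,1\}^N$, let $\mathcal G_\omega$ be the lift of the graph that uses $F_{\omega_m}$ in block $m$.

**Lemma 2.** *There are absolute constants $t_0,D,C>0$ such that the following hold for $0<t\le t_0$.*

1. *$\mathcal G_\omega\subseteq E^\circ$, and $\mathcal G_\omega$ is acyclic exactly when $\omega\in\mathcal C$. In that case its directed paths have length at most $C$, and $P_0$ is a linear Gaussian model on $\mathcal G_\omega$ with absolute edge coefficients in $[t^D,Ct]$ and noise variances in $[1/2,2]$. Block $m$ contains $z\to s$ if $\omega_m=0$, and $s\to z$ if $\omega_m=1$.*
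2. *If a DAG $\mathcal G\subseteq E^\circ$ contains no $\mathcal G_\omega$ with $\omega\in\mathcal C$, then $\mathrm{TV}(P_0,Q)\ge t^D$ for every $Q$ that is Markov with respect to $\mathcal G$.*

The proof is in Appendix A.

## 4 Statistical limits and guarantees

### 4.1 Lower bound

**Theorem 3.** *Fix $\eta>1$. There are positive constants $K,c,A,p_0,n_0$ for which the following holds in each of two cases.*

1. *The basis is smooth, bounded and depends on $n$, and $a_n=(\log n)^{-A}$.*
2. *The basis is $x,\sin\pi x,\sin2\pi x,\dots$, and $a_n=c$. Here the bound $|b_{rkj}|\le1$ is waived for the function $x$.*

*If $n\ge n_0$ and $p_0\le p\le a_n/\rho_n$, there is a finite family of models, with a common basis and super-structure, that satisfy Assumptions 1–4 and*
$$\xi_p\ge c\rho_n,\qquad\beta_{\min}^2\ge a_n,$$
*such that every estimator $\widehat{\mathcal G}$ based on $n$ samples has*
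$$\max_P\ \Pr\big\{\mathrm{SHD}(\widehat{\mathcal G},\mathcal G^\star)\ge cp\big\}\ge\tfrac12 .\tag{3}$$

The proof is in Appendix C. By Proposition 1, the range of $p$ in case 1 is the largest possible up to logarithms.

**Corollary 4.** *For every large $p$, there is a family as in case 2 with $p\xi_p\ge c$ and $\beta_{\min}^2\ge c$ on which (3) holds for every estimator using at most $p^{1+1/(4\eta+1)}$ samples. In case 1 the same is true with $p\xi_p\wedge\beta_{\min}^2\ge(\log p)^{-C}$.*

*Proof.* Apply Theorem 3 with the least $n\ge p^{1+1/(4\eta+1)}$ such that $p\rho_n\le a_n$. Then $p\rho_n\asymp a_n$ and $\log n\asymp\log p$. The bound also covers estimators that discard samples. ∎

Thus, for graphs with order $p$ edges, the scaling $n\asymp p(\log p)^2$ is out of reach for every estimator, even when the gap is within logarithmic factors of its largest possible value.

### 4.2 Graph recovery results

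We consider estimators that minimize
$$\sum_j\mathrm{sc}_j(\mathrm{pa}_{\mathcal G}(j))+\lambda_n^2|\mathcal G|\quad\text{over DAGs }\mathcal G\subseteq E^\circ.\tag{4}$$
Let $R=\lceil n^{1/(2\eta+1)}\rceil$. We use two scores.

The *corrected score* splits the data into parts 0, 1 and 2, each of size $\lfloor n/3\rfloor$. For each $S\subseteq S_j^\circ$ it proceeds as follows.

1. On part 0, regress $X_j$ by least squares on $\{b_{rkj}(X_k):k\in S,\ r\le\sqrt n\}$. Keep the terms with $r\le R$, and the $R$ other terms with the largest absolute coefficients.
2. Regress $X_j$ on the kept terms using part 1, part 2 and their union. Denote the mean squared residuals by $\hat v_1,\hat v_2,\hat v$.
3. Set $\mathrm{sc}_j(S)=\log\{2\hat v-(\hat v_1+\hat v_2)/2\}$. If the pooled coefficient vector has $\ell_1$ norm above $\log n$, set $\mathrm{sc}_j(S)=\infty$ instead.

This is the half-sample correction of Quenouille (1949). Newey and Robins (2018) obtain similar remainder rates by cross-fitting.

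The *ridge score* uses all the data and the terms with $r\le R$. It is the logarithm of the minimum of the mean squared residual plus $\gamma_n\|\beta\|_2^2$, subject to $\sum_r|\beta_{rkj}|r^\eta\le K$ for each $k$. We take $0\le\gamma_n\le R/n$. This is the score of Zhang et al., without intercepts and with coefficients restricted to the class used in their analysis.

**Theorem 5.** *Suppose Assumptions 1–4 hold, $p\le n$, and $n\ge n_0(K,\eta)$. Let $\varrho=\rho_n$ for the corrected score and $\varrho=n^{-2\eta/(2\eta+1)}$ for the ridge score. Take $\lambda_n^2=\varrho\log^3n$, and suppose*
$$\xi_p\wedge\beta_{\min}^2\ge\varrho\log^8n .$$
*Then, with probability at least $1-1/n$, the only DAG whose objective (4) is within $\lambda_n^2/2$ of the minimum is $\mathcal G^\star$.*

The proof is in Appendix D. Together with case 1 of Theorem 3, it identifies $\rho_n$ as the minimax separation under Assumptions 1–4, up to logarithms. The conclusion allows early stopping. The edge-strength condition contains no power of $p$, whereas Zhang et al. require $\beta_{\min}^2\gg p\log p/n$.

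**Remark 1.** One may instead define $\nu_j$ by minimizing only over the coefficient ball of Assumption 2. This can only increase $\xi_p$, so Theorem 3 remains true. The guarantee for the ridge score also remains true, since its proof uses only functions in that ball. The guarantee for the corrected score uses our definition.

## 5 Discussion

A likelihood gap may be spread over order $p$ edges, each contributing too little to be detected. For this reason a large total gap does not yield a high-dimensional guarantee. Under Assumptions 1–4, the condition $\xi_p\gg\sqrt{\log p/n}$ can be weakened to $\xi_p\gg\rho_n$, up to logarithms, and no further.

Our example uses a directed super-structure, exact cancellations in $P_0$ and a large constant $K$. We do not know whether the same lower bound holds for symmetric super-structures. We also leave open whether Assumption 4 can be removed from Theorem 5, and whether the uncorrected ridge score can attain the optimal exponent.

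## Appendix A. Proof of Lemma 2

A nondegenerate Gaussian vector is Markov with respect to a DAG with topological ordering $\pi$ exactly when the DAG contains the regression graph of $\pi$. We use this fact throughout.

**Step I: one block.** Up to a constant, minus twice the log density of (2) is
$$U_z^2+\sum_i(W_i-t^2U_z)^2+\Big(U_s-tU_z-t\sum_iW_i\Big)^2 .$$
The terms $U_zW_i$ cancel and the term $U_zU_s$ does not. Hence $s$ is the only parent of $z$ in $F_1$, and $F_0,F_1\subseteq F^\circ$. The coefficient of $U_sU_{y_i}$ is $-2t(1-\theta_{i+1})\ne0$, where $\theta_{193}=0$.

We have $\mathbb E(W_i\mid W_1,\dots,W_{i-1})=\kappa_i\sum_{l<i}W_l$. For an exit $y_i$, the coefficient of the edge $y_{i-1}\to y_i$ is therefore $\theta_i$ in $F_0$ and $\theta_i+\kappa_i$ in $F_1$. So this edge lies in $F_b$ exactly when $b$ is the clause's forbidden value at this bit.

Now let the block be Markov with respect to a DAG $F\subseteq F^\circ$. We claim that $F$ contains $F_0$ or $F_1$. If $s\to z$ is absent, the first ordering is topological for $F$, so $F\supseteq F_0$.

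Suppose $s\to z$ is present. No $y_i$ is a sink, because $s$ cannot be its parent and their precision entry is nonzero. Every $y_i$ is therefore an ancestor of $s$, and hence of $z$. So $z$ is a sink, the second ordering is topological, and $F\supseteq F_1$.

**Step II: part 1.** In $\mathcal G_\omega$, each $z$ is a source or a sink. Each $s$ has no child other than a sink $z$. Hence these nodes lie on no cycle, and a path contains at most three of them.

An edge between $y$-nodes either increases the color or joins nodes of the same clause. A cycle must therefore stay within one clause and visit its six exits. By Step I, an exit has an incoming edge from its own clause exactly when its bit takes the forbidden value. Thus a cycle exists exactly when $\omega\notin\mathcal C$. Otherwise a path contains at most twelve $y$-nodes of each color, which bounds its length.

Write the block regressions as $U_v=\sum_u\alpha_{vu}U_u+e'_v$, with independent errors. Substitution gives
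$$X_v=tX_{v^-}+\sum_u\alpha_{vu}(X_u-tX_{u^-})+e'_v,\tag{5}$$
where terms with a superscript minus occur only for entries. The nodes on the right are distinct, so the graph of (5) is exactly the lift. This represents $P_0$ on $\mathcal G_\omega$ for $\omega\in\mathcal C$.

There are finitely many block types, so the coefficients and variances belong to a fixed finite list of rational functions of $t$. At $t=0$ the covariance is the identity. A rational function that is not identically zero exceeds a power of $t$ in absolute value for all small $t>0$. The stated bounds follow.

**Step III: exact factorizations.** Let $P_0$ be Markov with respect to a DAG $\mathcal G\subseteq E^\circ$ with topological ordering $\pi$. We first show that $a^-$ precedes $a$ for every entry $a$.

If not, let $b=a^-$ be the last exit that comes after the entry it feeds, and let $I$ be the initial segment ending at $b$. By the choice of $b$, every entry $u\in I$ has $u^-\in I$. Thus $X_I$ is an invertible linear transform of $U_I$, whose blocks are independent.

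In the quadratic form of the density, $X_a$ occurs only through $U_a=X_a-tX_b$. The only other occurrence of $X_b$ is through $U_b$, in a different block. So the precision entry of $X_I$ at $(a,b)$ is $-t$ times a positive diagonal entry. This forces $a\to b\in\mathcal G$. But every edge of $E^\circ$ between blocks starts at an exit, a contradiction.

Consequently $X$ and $U$ span the same space on every initial segment of $\pi$. Equation (5), for the block orderings induced by $\pi$, is then the regression of $X_v$ on its predecessors. So $\mathcal G$ contains the lift of the block regression graphs. These graphs lie in $F^\circ$, and by Step I each contains $F_0$ or $F_1$. Hence $\mathcal G\supseteq\mathcal G_\omega$ for some $\omega$, and acyclicity gives $\omega\in\mathcal C$.

**Step IV: part 2.** By Step III, $P_0$ is not Markov with respect to $\mathcal G$. So some node $j$ and some predecessor $k\notin S=\mathrm{pa}_{\mathcal G}(j)$ have partial correlation $\tau\ne0$ given $S$. Since $|S|$ is bounded, $\tau^2$ belongs to a fixed finite list of rational functions of $t$. Enlarging $D$ and decreasing $t_0$ gives $|\tau|\ge4\pi t^D$.

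Marginalize both laws to $(X_j,X_k,X_S)$, and put $\Phi(\mu)=\mu_{jS}\,\mu_{k\mid S}$. Then $\Phi(Q)=Q$. Replacing the two factors in turn gives $\mathrm{TV}(\Phi P_0,\Phi Q)\le3\,\mathrm{TV}(P_0,Q)$, and so
$$\mathrm{TV}(P_0,\Phi P_0)\le4\,\mathrm{TV}(P_0,Q).$$
The residuals of $X_j$ and $X_k$ on $X_S$ have the same sign with probability $1/2+\arcsin(\tau)/\pi$ under $P_0$, and $1/2$ under $\Phi P_0$. The left side is therefore at least $|\tau|/\pi$. ∎

## Appendix B. A local lower bound on Hellinger distance

For a candidate $Q$ and a node set $B$, let $L_B$ be the log ratio of the conditional densities of $X_B$ given $X_{-B}$ under $P$ and $Q$. Put
$$w_B=\mathbb E\{\min(1,L_B^2)\mid X_{-B}\}.$$
Call a collection of node sets *separated* if no set $\{j\}\cup S_j^\circ$ meets two of them.

**Lemma 6.** *For a separated collection, $H^2(P,Q)\ge\frac1{14}\,\mathbb E\min\big(1,\sum_Bw_B\big)$.*

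*Proof.* Given the variables outside the collection, the vectors $X_B$ are independent under both laws. Let $h_B^2$ be their conditional squared Hellinger distances. Applying Cauchy–Schwarz to the outside variables gives
$$(1-H^2/2)^2\le\mathbb E\prod_B(1-h_B^2/2)^2\le\mathbb E\exp\Big(-\sum_Bh_B^2\Big).$$
Hence $H^2\ge\frac12\mathbb E\min(1,\sum_Bh_B^2)$. Finally $h_B^2\ge w_B/7$, since $(1-e^{-x/2})^2\ge\min(1,x^2)/7$. ∎

## Appendix C. Proof of Theorem 3

### C.1 The models

Take the largest multiple $N$ of 6 with $194N\le p$, and add isolated standard Gaussian nodes to reach $p$. Let $\phi_r(x)=\sin\pi rx$ and $T=\lceil\log n\rceil$.

In case 1, set $t=(\log n)^{-2\eta-2}$ and $M=4T^2$. Let $\ell$ be smooth and odd, with $\ell(x)=x$ on $[-T,T]$ and $|\ell(x)|\le\min(|x|,2T)$. Use on every edge the basis
$$b_r=\frac13\Big(\frac{\ell}{\sqrt M}+\phi_r-\frac1M\sum_{l\le M}\phi_l\Big)\quad(r\le M),\qquad b_r=\frac{\phi_r}3\quad(r>M).$$
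Then $|b_r|\le1$ and $\ell=3M^{-1/2}\sum_{r\le M}b_r$. The map from coefficients in $(b_r)$ to coefficients in $(\ell,\phi_1,\phi_2,\dots)$ is one third of an isometry.

In case 2, let $t$ be a sufficiently small constant and $\ell(x)=x+n^{-2}\phi_2(x)$.

In both cases we choose $a_n\le t^{2D+1}$. The constants below are uniform over small $t$.

The perturbations follow a standard sparse prior for signal detection (Baraud, 2002; Ingster and Suslina, 2003). Let $J=\lfloor n^{1/(4\eta+2)}\rfloor$, and define groups of odd frequencies
$$I_g=\{2J^2+4Jg+2i-1:1\le i\le J\},\qquad 0\le g<J.$$
They lie in $(2J^2,6J^2)$, and distinct groups are at distance at least $2J$. A *perturbation* is a function
$$\psi=\frac1{10\sqrt n}\sum_g\phi_{r_g},\qquad r_g\in I_g.$$
It satisfies $|\psi|\le1$, $\ \psi(x+1)=-\psi(x)$ and $\int_0^1\psi^2=J/(200n)\asymp\rho_n$.

Choose $\omega\in\mathcal C$ and one perturbation $\psi_m$ per block. In the representation of $P_0$ on $\mathcal G_\omega$, replace each edge function $\alpha x$ by $\alpha\ell(x)$. Add $\psi_m$ to the function on the edge between $z$ and $s$ in block $m$. Keep the noise variances. These models form our family, and $P$ below is any one of them. All edge functions are smooth and nonlinear.

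### C.2 Verification of the assumptions

Bounded degree and depth give Assumptions 1 and 4. They also make each $X_v$ uniformly sub-Gaussian, since the edge functions grow at most linearly. Because $X_v$ contains independent Gaussian noise of variance in $[1/2,2]$, its density modulo 2 is bounded, and
$$|\mathbb E\,\phi_r(X_v)\phi_{r'}(X_v)|\le e^{-|r-r'|}.\tag{6}$$
For (6), use $|\mathbb Ee^{i\pi lX_v}|\le e^{-\pi^2l^2/4}$ with $l=r\pm r'$.

All edge and basis functions are odd. So $X$ is symmetric and the basis functions have mean zero. The weighted coefficient sum of $\psi$ is at most $CJ^{2\eta+1}/\sqrt n\le C$. That of $\alpha\ell$ is at most $CtM^{\eta+1/2}\le C$ in case 1, and is bounded in case 2. This proves Assumption 2. For large $n$, $\ell$ and $\psi$ use disjoint basis functions, so $\beta_{\min}^2\ge t^{2D}$.

We will use the following fact twice.

**(F)** If $|B|\le2$, then on an event of probability at least $1/2$, determined by $X_{-B}$, the conditional density of $X_B$ is at least $c$ on $[-3,3]^B$.

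To see this, note that the density is proportional to the product of the Gaussian factors of $B$ and of its other children. The normalizing integral is at most $C$, since the former integrate to one and the latter are bounded. When the boundedly many other variables in these factors lie in $[-C,C]$, the product is at least $c$ on the cube.

By (F), $\nu_j(S_j^\circ)\ge\mathbb E\operatorname{Var}(X_j\mid X_{-j})\ge c$. The upper eigenvalue bound in Assumption 3 follows from $\mathbb EX_k^2\le C$ and the bounded density modulo 2.

For the lower bound, let $f_k=\sum_ra_{rk}b_r$. On $[-2,2]$ we can write $f_k(x)=\alpha x+\sum_ra'_r\phi_r(x)$. The identity $f_k(x)-f_k(x-2)=2\alpha$ on $[0,2]$ gives $\alpha^2\le C\int_{-2}^2f_k^2$. Orthogonality of the sines then gives $\sum_ra_{rk}^2\le C\int_{-2}^2f_k^2$. Since $f_k$ is odd, (F) implies
$$\mathbb E\operatorname{Var}(f_k(X_k)\mid X_{-k})\ge c\sum_ra_{rk}^2 .$$
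Partition the nodes into boundedly many separated collections of singletons. One of them, $I$, carries a constant fraction of $\|a\|_2^2$. Conditional independence gives $\mathbb E\operatorname{Var}(\sum_kf_k(X_k)\mid X_{-I})\ge c\|a\|_2^2$, completing Assumption 3.

### C.3 Separation

Let $\pi$ be incorrect and let $Q$ be any candidate on $\mathcal G_\pi$. It suffices to prove $H^2(P,Q)\ge cp\rho_n$.

Suppose first that $\mathcal G_\pi$ contains no codeword graph. We have $\mathbb E\psi_m(X_v)^2\le C\rho_n$ and $\mathbb E(\ell(X_v)-X_v)^2\le2n^{-4}$. Comparing the equations of $P$ and $P_0$ on $\mathcal G_\omega$ gives
$$\mathrm{KL}(P\|P_0)\le Cp\rho_n\le Ct^{2D+1}.$$
For small $t$ this yields $\mathrm{TV}(P,P_0)\le t^D/2$. By Lemma 2, $H^2(P,Q)\ge t^{2D}/4\ge p\rho_n$.

Otherwise $\mathcal G_\pi\supseteq\mathcal G_{\omega'}$ for a codeword $\omega'\ne\omega$. In at least $\delta N$ blocks, the pair $B=\{z,s\}$ has an edge $u\to v$ under $P$ and $v\to u$ in $\mathcal G_\pi$. These pairs are separated, and $u,v$ have no common child in $E^\circ$. With $X_{-B}$ fixed, we can therefore write
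$$L_B=\sigma_v^{-2}x_v\{\alpha\ell(x_u)+\psi_m(x_u)\}-x_u\,g(x_v)+h_1(x_u)+h_2(x_v)$$
for some functions $g,h_1,h_2$.

At $(x_u,x_v)\in[0,1]^2$, take a second difference in $x_u$ and a first difference in $x_v$, both with unit step. Only the perturbation survives, and the result is $4\psi_m(x_u)/\sigma_v^2$. The six weights in this difference have absolute sum 8. So $|L_B|\ge|\psi_m(x_u)|/4$ at one of the six points, and
$$\int_{[0,3]\times[0,2]}\min(1,L_B^2)\ge\frac1{16}\int_0^1\psi_m^2 .$$
By (F), $w_B\ge c\rho_n1_{\mathcal E_B}$ for events $\mathcal E_B$ of probability at least $1/2$. For $c\le1$, the sum of these lower bounds is at most $N\rho_n\le1$. Lemma 6 now gives $H^2(P,Q)\ge cN\rho_n\ge cp\rho_n$.

### C.4 The information bound

Draw $\omega$ uniformly from $\mathcal C$, and draw all frequencies independently and uniformly from their groups. Let $\bar P_\omega$ be the law of the data matrix given $\omega$. We bound $\mathrm{KL}(\bar P_\omega\|P_0^{\otimes n})$ by the chain rule over columns, in a topological ordering of $\mathcal G_\omega$.

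Each perturbation is independent of the columns preceding the one it enters. Given the earlier columns, column $v$ is therefore a Gaussian location mixture under the original prior. Let $\Delta$ be its mean shift relative to $P_0$, and let $\Delta'$ be a conditionally independent copy. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ bounds the conditional divergence by
$$\log\mathbb E_{\Delta,\Delta'}\exp\big(\langle\Delta,\Delta'\rangle/\sigma_v^2\big).\tag{7}$$

Call the parent columns *good* if their entries lie in $[-T,T]$ and, in each of them, the empirical mean of $\phi_r\phi_{r'}$ is at most $e^{-|r-r'|}+n^{-2/5}$ in absolute value for all $r,r'\le6J^2$. By sub-Gaussianity, (6) and Hoeffding's inequality, they are good with probability at least $1-n^{-10}$ under every model in the family.

By convexity, the conditional divergence is always at most $\max\|\Delta\|_2^2$, where the maximum is over perturbations. This has second moment $O(n^2)$. So the event that the parent columns are not good contributes $o(1)$.

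For good parent columns, replacing $x$ by $\ell(x)$ shifts each mean by $O(n^{-2})$. An unperturbed column thus contributes $o(1)$. For a perturbed column, $J^2(e^{-2J}+n^{-2/5})\to0$ gives
$$\langle\Delta,\Delta'\rangle/\sigma_v^2\le\frac1{50}\sum_ge^{-|r_g-r_g'|}+o(1).$$
The summands are independent, lie in $[0,1]$ and have mean at most $2/J$. Using $e^{y/50}\le1+y/25$ on $[0,1]$, we find that (7) is at most $2/25+o(1)$.

Summing over columns gives $\mathrm{KL}(\bar P_\omega\|P_0^{\otimes n})\le N/10$ for large $n$. By Fano's inequality, any estimator of $\omega$ errs with probability at least
$$1-\frac{N/10+\log2}{(N/2)\log2}\ge\frac12 .$$
Distinct codeword graphs are at distance at least $2\delta N$. An estimate with $\mathrm{SHD}<\delta N$ therefore determines $\omega$, and (3) follows. ∎

## Appendix D. Proof of Theorem 5

Here "with high probability" means with probability at least $1-Cn^{-10}$. Each $X_j$ is a Gaussian variable plus a term bounded by $K^2$.

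### D.1 From likelihood gaps to Hellinger distance

Classical comparisons of these distances assume bounds on a moment of the full likelihood ratio (Wong and Shen, 1995), which here can grow exponentially in $p$. We localize instead.

**Lemma 7.** *Under the assumptions of Theorem 5, let $Q$ be a candidate with $\|g_j\|_\infty\le2\log n$ and $v_j\in[c,C]$. Then*
$$\min\{1,\mathrm{KL}(P\|Q)\}\le CH^2(P,Q)\log^4n+n^{-2}.$$

*Proof.* We may assume that $H^2$ is below a small constant. Let $W=\sum_jw_{B_j}$ and $\mu=\mathbb EW$. The balls $B_j$ split into boundedly many separated collections, so Lemma 6 gives $\mathbb E\min(1,W)\le CH^2$.

Each $w_{B_j}$ lies in $[0,1]$ and depends only on nodes within distance $K+2$ of $j$. Assumption 4 therefore gives $\operatorname{Var}W\le C\mu$. By Cauchy–Schwarz,
$$\mu^2\le\mathbb E\min(1,W)\cdot\mathbb E\{W\max(1,W)\}\le CH^2(\mu+\mu^2).$$
Hence $\mu\le CH^2$.

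Let $L=\log(dP/dQ)$. Let $D_j$ be the change in $L$ when $X_{B_j}$ is resampled from its conditional law under $P$. This is also the change in $L_{B_j}$, so $\mathbb E\min(1,D_j^2)\le4\,\mathbb Ew_{B_j}$.

Only boundedly many Gaussian factors change. Thus $|D_j|$ is at most $C\log^2n$ plus a sum of boundedly many squared sub-Gaussian variables. Truncation gives $\mathbb ED_j^2\le C\log^4n\;\mathbb Ew_{B_j}+n^{-10}$. Applying Assumption 4 again,
$$\operatorname{Var}L\le CH^2\log^4n+Cn^{-9}.$$

It remains to show $\min(1,\mathrm{KL})\le C(H^2+\operatorname{Var}L)$. The inequality $x+e^{-x}-1\le x^2/2+2(1-e^{-x/2})^2$ yields
$$\mathrm{KL}\le2H^2+\tfrac12\operatorname{Var}L+\tfrac12\mathrm{KL}^2,$$
which settles the case $\mathrm{KL}\le1$. If $\mathrm{KL}>1$, then either $\operatorname{Var}L>1/8$, or Chebyshev's inequality gives $\Pr(L>1/2)\ge1/2$ and hence $H^2\ge c$. ∎

### D.2 Expansion of the scores

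Let $\mathbb P$ be the empirical average over the scoring sample, whose size is $n'\asymp n$. This sample is parts 1 and 2 for the corrected score, and all the data for the ridge score. Expectations treat functions selected on part 0 as fixed.

**Lemma 8.** *Let $\zeta=C\varrho\log^2n$. For each $j$ and $S\subseteq S_j^\circ$ there is a function $g=g_{j,S}$ in the span defining $\nu_j(S)$, independent of the scoring sample, with $\|g\|_\infty\le2\log n$ and $v=v_{j,S}:=\mathbb E(X_j-g)^2\in[1/K,C]$, such that with high probability*
$$\mathrm{sc}_j(S)\ge\log v+\mathbb P(X_j-g)^2/v-1-\zeta,\tag{8}$$
$$\mathrm{sc}_j(\mathrm{pa}(j))\le\log\sigma_j^2+\mathbb P\epsilon_j^2/\sigma_j^2-1+\zeta.\tag{9}$$

*Proof.* Write $Y=X_j-g$. For any $g$ with the stated bounds, Bernstein's inequality gives $(\mathbb PY^2-v)^2\le C\log^3n/n\le\zeta$ with high probability. By Taylor expansion and concavity of the logarithm, it suffices to prove
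$$e^{\mathrm{sc}_j(S)}\ge\mathbb PY^2-\zeta,\qquad e^{\mathrm{sc}_j(\mathrm{pa}(j))}\le\mathbb P\epsilon_j^2+\zeta,\tag{10}$$
and then enlarge $C$.

We use two further high-probability bounds. For a fixed function $h$ of the true parents with $|h|\le C$, Bernstein's inequality gives
$$\mathbb P(\epsilon_j+h)^2\le\mathbb P\epsilon_j^2+C(\mathbb Eh^2+\log n/n).\tag{11}$$
For a fixed vector $Z$ of $d\le K\sqrt n$ basis terms, $\Sigma=\mathbb EZZ^\top$ has eigenvalues in $[1/K,K^2]$. On each sample, the matrix Bernstein inequality (Tropp, 2012) gives
$$\|\widehat\Sigma-\Sigma\|\le C\sqrt{d\log n/n}.\tag{12}$$

*Step I: the ridge score.* Let $g=Z^\top\beta^\circ$ minimize the population squared error over the constraint set. For feasible $\beta$, put $u=\beta-\beta^\circ$. Convexity gives $u^\top\mathbb E(ZY)\le0$. Hence
$$\mathbb P(Y-Z^\top u)^2\ge\mathbb PY^2-2u^\top(\mathbb P-\mathbb E)(ZY)+c\|u\|_2^2\ge\mathbb PY^2-CR\log n/n,$$
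by (12) and coordinatewise concentration. This is the first half of (10).

For the second half, insert the true coefficients truncated at $R$. The omitted terms have supremum at most $K^2R^{-\eta}$. Now apply (11) and $\gamma_n\le R/n$.

*Step II: the corrected score.* Condition on part 0. Let $Z$ hold the $d\le(K+1)R$ kept terms, let $\beta^\circ$ be the population least squares coefficient, and put $Y=X_j-Z^\top\beta^\circ$. Then $\|\beta^\circ\|_2\le C$ and $|Z^\top\beta^\circ|\le C\sqrt R$.

Let $V_1,V_2$ be the averages of $ZY$ on parts 1 and 2. Each coordinate of $ZY$ has mean zero, bounded variance, and absolute value at most $C\sqrt R+|\epsilon_j|$. Bernstein's inequality gives
$$\|V_1\|_2^2+\|V_2\|_2^2\le CR\log n/n .$$
So the pooled coefficient is within $CR\sqrt{\log n/n}\le1$ of $\beta^\circ$ in $\ell_1$ norm, because $R\le2n^{1/3}$.

If $\|\beta^\circ\|_1>2\log n$, the score is infinite with high probability, and we take $g=0$. Otherwise take $g=Z^\top\beta^\circ$. On each sample the mean squared residual equals the average of $Y^2$ minus $V^\top\widehat\Sigma^{-1}V$, where $V$ is the average of $ZY$. Replacing $\widehat\Sigma$ by $\Sigma$ using (12) yields
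$$2\hat v-\frac{\hat v_1+\hat v_2}2=\mathbb PY^2-V_1^\top\Sigma^{-1}V_2+O\big((R\log n/n)^{3/2}\big).$$
The remainder is $O(\sqrt R/n)=O(\rho_n)$.

Condition also on part 1, and put $u=\Sigma^{-1}V_1$. Splitting at $|\epsilon_j|=\log n$ shows, for integers $l\ge2$,
$$\mathbb E|YZ^\top u|^l\le l!\,(C\|u\|_2\log n)^2\,(C\sqrt R\,\|u\|_2\log n)^{l-2}.$$
Bernstein's inequality then gives $|u^\top V_2|\le C\sqrt R\log^2n/n$. Therefore
$$\big|2\hat v-(\hat v_1+\hat v_2)/2-\mathbb PY^2\big|\le\zeta,\tag{13}$$
which proves the first half of (10).

*Step III: selection at the true parent set.* Let $S=\mathrm{pa}(j)$. On part 0, the noise is Gaussian and independent of the design. The terms with $r>\sqrt n$ have total supremum $O(n^{-1/2})$. By (12), all fitted coefficients are within $C\sqrt{\log n/n}$ of the true ones with high probability.

The true coefficients with $r>R$ have $\ell_1$ norm at most $K^2R^{-\eta}$. One of the $R$ selected among them is therefore at most $K^2R^{-\eta-1}\le Cn^{-1/2}$ in absolute value. By the selection rule, every discarded true coefficient is $O(\sqrt{\log n/n})$. The discarded coefficients thus have squared $\ell_2$ norm at most
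$$C\sqrt{\log n/n}\;R^{-\eta}\le C\rho_n\sqrt{\log n}.$$

It follows that $h=\sum_kf^\star_{kj}(X_k)-Z^\top\beta^\circ$ has $\mathbb Eh^2\le C\rho_n\sqrt{\log n}$. Also, $\beta^\circ$ differs from the kept true coefficients by at most $C(R\rho_n\sqrt{\log n})^{1/2}=o(1)$ in $\ell_1$ norm. So $\|\beta^\circ\|_1\le K^2+1$, the function $h$ is bounded, and the score is finite with high probability. Equations (11) and (13) give the second half of (10). ∎

### D.3 Comparison of graphs

For a fixed candidate $Q$, we have $\mathbb E\exp(-n'\mathbb PL/2)=(1-H^2/2)^{n'}$. Markov's inequality gives, with probability at least $1-e^{-x}$,
$$\mathbb P\log(dP/dQ)\ge H^2(P,Q)-2x/n'.\tag{14}$$

For each of the at most $2^{Kp}$ DAGs $\mathcal G\subseteq E^\circ$, let $Q_{\mathcal G}$ use the functions and variances of Lemma 8. Apply (14) to these candidates with $x=Kp+10\log n$.

Let $Q_{j,S}$ replace only the $j$-th equation of $P$ by $(g_{j,S},v_{j,S})$, whenever the result is acyclic. Apply (14) to these with $x=10\log n$. There are at most $2^Kp$ pairs $(j,S)$. So all these bounds, together with (8) and (9), hold with probability at least $1-1/n$.

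*Case 1: $\mathcal G$ has an incorrect topological ordering.* By (1), $2\,\mathrm{KL}(P\|Q_{\mathcal G})\ge p\xi_p$. Proposition 1 and Lemma 7 give $H^2(P,Q_{\mathcal G})\ge cp\varrho\log^4n$. By (8), (9) and (14), the objective of $\mathcal G$ exceeds that of $\mathcal G^\star$ by at least
$$cp\varrho\log^4n-C(p+\log n)/n-2p\zeta-Kp\lambda_n^2\ \ge\ \lambda_n^2 .$$

*Case 2: $\mathcal G\ne\mathcal G^\star$ has only correct topological orderings.* Take any $j$ with $S=\mathrm{pa}_{\mathcal G}(j)\ne\mathrm{pa}(j)$. Then $Q_{j,S}$ is defined, and
$$\mathrm{sc}_j(S)-\mathrm{sc}_j(\mathrm{pa}(j))\ge2H^2(P,Q_{j,S})-C\zeta .$$
If $S\supsetneq\mathrm{pa}(j)$, the penalized score of node $j$ increases by at least $\lambda_n^2-C\zeta\ge3\lambda_n^2/4$.

If $S$ omits a parent, independence of $\epsilon_j$ from its predecessors and Assumption 3 give $v_{j,S}\ge\sigma_j^2+\beta_{\min}^2/K$. By (1) and Lemma 7, $H^2(P,Q_{j,S})\ge c\varrho\log^4n$. The penalty saves at most $K\lambda_n^2$, so the penalized score again increases by at least $3\lambda_n^2/4$.

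In both cases the objective of $\mathcal G$ exceeds that of $\mathcal G^\star$ by more than $\lambda_n^2/2$. ∎

## References

- Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.
- Bühlmann, P., Peters, J. and Ernest, J. (2014). CAM: Causal additive models, high-dimensional order search and penalized regression. *Annals of Statistics* 42.
- Chickering, D. M., Heckerman, D. and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *JMLR* 5.
- Gallager, R. G. (1963). *Low-Density Parity-Check Codes*. MIT Press.
- Gao, M., Tai, W. M. and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. arXiv:2201.10548.
- Gao, M., Wang, Y. and Aragam, B. (2025). Optimal structure learning and conditional independence testing. arXiv:2507.05689.
- Ghoshal, A. and Honorio, J. (2017). Information-theoretic limits of Bayesian network structure learning. *AISTATS*.
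- Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Jakobsen, M. E., Shah, R. D., Bühlmann, P. and Peters, J. (2022). Structure learning for directed trees. *JMLR* 23.
- Kang, B., Lee, D., Song, E. and Park, G. (2026). Local Fisher information enables sparse causal discovery. arXiv:2610.04291.
- Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Papadimitriou, C. H. (1979). The serializability of concurrent database updates. *Journal of the ACM* 26.
- Peters, J., Mooij, J. M., Janzing, D. and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *JMLR* 15.
- Quenouille, M. H. (1949). Approximate tests of correlation in time-series. *JRSS B* 11.
- Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* 7.
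- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23.
- Zhang, X., Keret, N., Mazumder, R., Shojaie, A. and Taeb, A. (2025). Convex mixed-integer programming for causal additive models with optimization and statistical guarantees. arXiv:2511.21126.
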